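# Quantum Active Learning for Community Detection: A Sharp Threshold at $n^{1-D}$ Label Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the symmetric stochastic block model with $2n$ nodes and edge probabilities $a\ln n/n$ and $b\ln n/n$. When $D=(\sqrt a-\sqrt b)^2<1$, the graph alone does not determine the communities. Gadde, En Gad, Avestimehr and Ortega showed that exact recovery then needs at least $n^{1-D}$ label queries, and that a larger power of $n$ suffices in part of the parameter range. We ask whether any learner can meet their lower bound. Our main result is that $n^{1-D}$ is the sharp threshold, with leading constant one, when labels can be queried in quantum superposition. For every $0<D<1$, a polynomial-time algorithm succeeds with $(1+\epsilon)n^{1-D}$ queries. With $(1-\epsilon)n^{1-D}$ queries, the success probability of every algorithm tends to zero. We also show that meeting the bound takes polynomially long coherence. If the learner must measure its state after every $n^\rho$ rounds of queries, the optimal exponent is $\max\{1-D,\,s_c-\rho\}$ for an explicit $s_c>1-D$. In particular, no classical sampling rule reaches $n^{1-D}$.

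## I. Introduction

Community detection asks for the hidden groups of a network, given its edges. Its standard benchmark is the stochastic block model (SBM). In the symmetric model with logarithmic degrees, all labels can be recovered asymptotically almost surely (a.a.s.) exactly when the Chernoff–Hellinger divergence $D=(\sqrt a-\sqrt b)^2$ is at least one [2], [3].

Gadde et al. [1] studied recovery below this threshold by a learner that may ask for the labels of chosen nodes. They proved that $n^{1-D}$ queries are necessary. Under an additional condition on $a$ and $b$, they proved that $n^{1-\delta}$ queries suffice, for an explicit $\delta<D$.

The question addressed here is *what a learner needs in order to bring the sufficient condition all the way down to $n^{1-D}$*. A better sampling rule is not enough, because a few errors of the initial clustering hide among a polynomially larger set of correctly labeled nodes that look the same. Finding them is a search problem. This suggests allowing quantum queries, which are available whenever a label is the output of a costly computation that can be run coherently. The graph remains classical and free to read.

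With such queries, the bound of [1] becomes exact. A node whose predicted label is wrong with probability $e$ turns out to cost $\sqrt{e(1-e)}$ queries, and these costs add up to $(1+o(1))n^{1-D}$. We give an algorithm that attains this total and a lower bound with the same constant. We then determine the optimal exponent for every limit on coherence, with classical learners at one end of the range.

**Prior work.** Exact recovery with passively revealed or noisy labels was characterized by Saad and Nosratinia [4]. Basu et al. [5] study adaptive queries to edges. I am not aware of earlier work on quantum label queries in the SBM.

Without side information, learning $N$ bits takes $(1+o(1))N/2$ quantum queries [6], [7]. Finding all $k$ marked items among $N$ takes $O(\sqrt{Nk})$ queries (see [8]), and search for one item under a prior is treated in [9]. These results do not give the constant for many bits of unequal bias, and they do not handle a dependent posterior such as that of the SBM. Trade-offs between coherence and queries are known for OR and other functions [15], [16]. The exponent $s_c$ is an analogue of Forney's trade-off between erasures and errors [19].

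Our algorithm uses the query-weight accounting of Belovs and Yolcu [10], van Dam's truncation [6], and leave-one-out refinement as in [11]. The lower bound is an adversary argument [12] of multiplicative type [13]. It uses a commutator estimate of the kind applied to spin systems in [14].

## II. Background and Main Result

Fix known constants $a>b>0$ with $D<1$. Write
$$N=2n,\qquad L=\ln n,\qquad \lambda=\ln(a/b),\qquad Q=n^{1-D}.$$

**Definition 1 (Stochastic Block Model).** The nodes of $V=\{1,\dots,N\}$ receive independent uniform labels $\sigma_v\in\{\pm1\}$. Given $\sigma$, the edges of $G$ are independent. An edge has probability $p=aL/n$ between equal labels and $q=bL/n$ between unequal labels. A learner *succeeds* if it outputs $\sigma$ or $-\sigma$.

**Definition 2 (Quantum Label Query).** A query is the unitary $|v,c\rangle\mapsto\sigma_v^{\,c}|v,c\rangle$, where $v\in V$ and $c\in\{0,1\}$. A learner with budget $B$ is a quantum algorithm, depending arbitrarily on $G$, that never makes more than $B$ queries.

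Up to a Hadamard gate on $c$, this is the usual oracle that adds the label bit to a register. Ordinary label queries are therefore a special case.

**Theorem 1 (Sufficient Condition).** *For every $\epsilon>0$, there is a polynomial-time learner with budget $(1+\epsilon)n^{1-D}$ that succeeds a.a.s.*

**Theorem 2 (Necessary Condition).** *For every $\epsilon\in(0,1)$, every learner with budget $(1-\epsilon)n^{1-D}$ succeeds with probability $o(1)$.*

**Definition 3 (Depth).** A learner has depth $R$ if it works in sessions of the following form. Each session is a circuit, chosen using $G$ and all earlier outcomes, with at most $R$ rounds of parallel queries. At the end of a session, the entire state is measured. The budget counts all individual queries in all sessions.

Every adaptive classical learner has depth one. To state the effect of depth, put
$$\Lambda(t)=a+b-a^{1-t}b^t-a^tb^{1-t},\qquad I(x)=\max_{t\in\mathbb R}\{\Lambda(t)-t\lambda x\}.$$
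The function $\Lambda$ is strictly concave, $\Lambda(t)=\Lambda(1-t)$, and $\Lambda'(0)=\lambda(a-b)$. Hence $I$ is continuous, decreases strictly on $(-\infty,a-b]$, and satisfies
$$I(a-b)=0,\qquad I(0)=D,\qquad I(-x)=I(x)+\lambda x.$$
Let $x_c>0$ solve $I(-x_c)=1$. To first order, $x_cL$ is the critical differential degree of [1]. Define
$$s_c=1-I(\min\{x_c,a-b\})=\begin{cases}\lambda x_c,&(a-b)\ln(a/b)>1,\\ 1,&\text{otherwise.}\end{cases}$$
In both cases $s_c>1-D$.

**Theorem 3 (Limited Depth).** *Fix $\rho\ge0$ and let $s(\rho)=\max\{1-D,\,s_c-\rho\}$. Consider learners with depth $\lfloor n^\rho\rfloor$ and budget $n^s$. If $s>s(\rho)$, some polynomial-time learner succeeds a.a.s., and for $\rho=0$ it can be classical. If $s<s(\rho)$, every learner succeeds with probability $o(1)$.*

*Remark.* The experiments of [1] include $a=4.5$, $b=2$, where $D=1/2$. The sufficient exponent of [1] is then about $0.93$. Classical learners can reach $s_c\approx0.83$ and no less, while the quantum threshold is $\sqrt n$. For $a=6$, $b=4$, classical learners need $n^{1-o(1)}$ queries, while the quantum threshold is about $n^{0.80}$.

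All three proofs use the differential degree
$$d_\sigma(v)=\sigma_v\sum_{u\sim v}\sigma_u,$$
abbreviated to $d_v$ for the true labeling. Let $\sigma^v$ denote $\sigma$ with the label of $v$ reversed. Comparing the likelihood factors at $v$ gives
$$\frac{\Pr(G,\sigma^v)}{\Pr(G,\sigma)}=e^{-\lambda d_v}\Big(\frac{1-q}{1-p}\Big)^{\sigma_v\sum_{u\ne v}\sigma_u-d_v}.\tag{1}$$
Call $\sigma$ *balanced* if $|\sum_u\sigma_u|\le n^{2/3}$. This fails with probability $n^{-\omega(1)}$. When $|d_v|=O(L)$, the last factor in (1) is $1+o(1)$ uniformly over balanced $\sigma$, and it is always at most $n^{O(1)}$. We also use that the maximum degree is a.a.s. $O(L)$, by the Chernoff bound.

Let $\pi$ be the law of $X-Y$, where $X$ and $Y$ are independent Poisson variables with means $aL$ and $bL$. Exchanging their values shows that $\pi(-\ell)=e^{-\lambda\ell}\pi(\ell)$.

**Proposition 1.** *Fix $C>0$.*

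1. *Uniformly over integers $|\ell|\le CL$, we have $\pi(\ell)=n^{-I(\ell/L)+o(1)}$ and $\Pr(d_v=\ell)=(1+o(1))\pi(\ell)$.*
2. *Let $f=f_n\ge0$ be supported on $|\ell|\le CL$, and put $\mu_f=N\sum_\ell\pi(\ell)f(\ell)$. If $\max f=o(\mu_f)$, then $\sum_v f(d_v)/\mu_f\to1$ in mean square.*
3. *Let $K=L^{2/3}$ and $\Phi=\sum_{v:|d_v|\le K}e^{-\lambda d_v/2}$. Then $\Phi/Q\to2$ in mean square.*

*Proof.* We have $\pi(\ell)e^{-t\lambda\ell}=n^{-\Lambda(t)}\pi_t(\ell)$, where $\pi_t$ is the law of a difference of independent Poisson variables with means $a^{1-t}b^tL$ and $a^tb^{1-t}L$. At the $t$ that attains $I(\ell/L)$, these means differ by $\ell$. Taking both variables within one of their means, Stirling's formula gives $\pi_t(\ell)=\Omega(1/L)$. This proves the estimate for $\pi$.

Condition on a balanced $\sigma$. At values up to $L^2$, the mass functions of $\mathrm{Bin}(n+O(n^{2/3}),p)$ and $\mathrm{Poisson}(aL)$ have ratio $1+o(1)$ uniformly. The same holds for $q$ and $bL$. Larger values have probability $n^{-\omega(1)}$, which is negligible against $\pi(\ell)\ge n^{-O(1)}$. This proves part 1.

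The same estimate holds if one potential edge $uv$ is ignored, and then $d_u$ and $d_v$ are conditionally independent. That edge is present with probability $O(L/n)$. It shifts each value by one, which changes $\pi$ by a factor $n^{o(1)}$. Thus, uniformly in the stated range,
$$\Pr(d_u=\ell,\ d_v=\ell')=(1+o(1))\pi(\ell)\pi(\ell').$$
So $\sum_vf(d_v)$ has mean $(1+o(1))\mu_f$ and second moment at most $(1+o(1))(\mu_f^2+\mu_f\max f)$. This proves part 2.

For part 3, note that $\pi_{1/2}$ has mean zero and variance $O(L)$. For the function $f$ defining $\Phi$, this gives $\mu_f=Nn^{-D}\pi_{1/2}([-K,K])=(2+o(1))Q$, while $\max f=n^{o(1)}$. ∎

## III. Sufficient Condition

As in [1], the algorithm examines only nodes whose estimated differential degree is at most about the critical value. It interrogates all of them together and places less amplitude on nodes with more confident predictions.

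Let $\operatorname{sgn}0=1$. For a graph with adjacency matrix $A$, the procedure **Cluster** takes the sign pattern $\xi$ of a top eigenvector of $A-\frac{p+q}2\mathbf 1\mathbf 1^{\mathsf T}$ and returns $\operatorname{sgn}(A\xi)$.

> **Algorithm 1: Quantum sampling for exact recovery**
>
> **Input:** $G$, a constant $x>x_c$, and a constant $\eta\in(0,1)$.
>
> 1. Compute $\tau'=\mathrm{Cluster}(G)$. Query one uniformly random node, and choose the global sign of $\tau'$ to agree with the answer.
> 2. For each $v$, compute $\tau^{(v)}=\mathrm{Cluster}(G-v)$, with its sign chosen to correlate positively with $\tau'$. Set $h_v=\frac\lambda2\sum_{u\sim v}\tau^{(v)}_u$.
> 3. Let $S=\{v:|h_v|\le\lambda xL/2\}$. Give each $v\notin S$ the label $\operatorname{sgn}h_v$.
> 4. Obtain the labels in $S$ by Proposition 4, with $H=\lambda xL/2$ and $W=(1+\eta)Q$.

We first analyze the scores $h_v$.

**Proposition 2.** *Fix $\gamma>0$ and take $x>x_c$ sufficiently close to $x_c$. Then a.a.s. every label assigned in step 3 is correct, $|S|\le n^{s_c+\gamma}$, and*
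$$\tfrac12\sum_{v\in V}e^{-\sigma_vh_v}\le(1+\eta)Q.$$

*Proof.* For fixed $t$, independence across the other nodes gives
$$\mathbb E e^{-t\lambda d_v}=(1-\Lambda(t)L/N)^{N-1}=(1+o(1))n^{-\Lambda(t)}.\tag{2}$$
For fixed $y<a-b$, the maximizer defining $I(y)$ is positive. Markov's inequality therefore gives
$$\Pr(d_v\le yL)\le(1+o(1))n^{-I(y)}.\tag{3}$$

*Accuracy of Cluster.* We use [18, Theorem 5.2]. It states that if a graph on $N$ nodes has independent edges of probability at most $d/N$, where $d\ge c\ln N$, then $\|A-\mathbb EA\|\le C(c)\sqrt d$ with probability at least $1-1/N$. Thus a.a.s. $\|A-\bar A\|=O(\sqrt L)$, where
$$\bar A=\mathbb E[A\mid\sigma]=\tfrac{p+q}2\mathbf 1\mathbf 1^{\mathsf T}+\tfrac{p-q}2\sigma\sigma^{\mathsf T}-p\,\mathrm{Id}.$$
By (3) and Markov's inequality, a.a.s. at most $n/L^2$ nodes have $d_u\le(a-b)L/2$. Assume both events.

The matrix $\frac{p-q}2\sigma\sigma^{\mathsf T}$ has top eigenvalue $\Theta(L)$. By the Davis–Kahan theorem, the unit eigenvector used by Cluster is within $O(L^{-1/2})$ of $\pm\sigma/\sqrt N$. So, up to a global sign, $\xi$ has $O(n/L)$ errors. Write
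$$A\xi=A\sigma+\bar A(\xi-\sigma)+(A-\bar A)(\xi-\sigma).$$
The first term has entries $\sigma_ud_u$, the second has entries $O(1)$, and the third has squared norm $O(n)$. Hence $\operatorname{sgn}(A\xi)$ has at most $C'n/L^2$ errors, for a constant $C'$.

Deleting a node does not increase $\|A-\bar A\|$ and changes each $d_u$ by at most one. The same conclusion therefore holds for all $G-v$ simultaneously. The node queried in step 1 is a.a.s. correctly clustered, so a.a.s. all global signs are chosen correctly.

*Accuracy of the scores.* Let $E_v$ be the smaller of the two sets on which $\tau^{(v)}$ disagrees with $\sigma$ and with $-\sigma$. Replace it by the empty set if its size exceeds $C'n/L^2$. Then $E_v$ depends only on $\sigma$ and $G-v$. Put
$$\tilde d_v=d_v-2|\{u\in E_v:u\sim v\}|.$$
A.a.s., $\sigma_vh_v\ge\lambda\tilde d_v/2$ for all $v$.

Given $\sigma$ and $G-v$, the expectations of $e^{-t\lambda\tilde d_v}$ and $e^{-t\lambda d_v}$ are products over $u\ne v$ of factors $1+O(L/n)$. Only the factors with $u\in E_v$ differ, so the ratio of the two products is $1+O(1/L)$. Thus the asymptotic estimates (2) and (3) also hold for $\tilde d_v$.

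An error in step 3 requires $\tilde d_v<-xL$. Since $I(-x)>1$, a.a.s. no node satisfies this.

Membership in $S$ requires $\tilde d_v\le xL$. If $x_c<a-b$, the bound on $|S|$ follows from (3), Markov's inequality and continuity of $I$. Otherwise $s_c=1$ and the bound is trivial.

Finally, $\sum_ve^{-\lambda\tilde d_v/2}-\Phi$ is nonnegative. By (2) and Proposition 1, its mean is $o(Q)$. Markov's inequality and Proposition 1 give the last claim. ∎

We next show that this exponential loss is, to leading order, a sufficient number of queries. We begin with a single unknown sign $z$, using the cost measure of [10]. A *step* acts on a three-level register: it applies a known unitary and then multiplies the basis state $|1\rangle$ by $z$. The *weight* of the step is the squared amplitude of $|1\rangle$ at that moment.

**Proposition 3.** *For $r\in(0,1]$ and $\eta\in(0,1)$, the sign $z$ can be determined with certainty in at most $2+2r^{-1}\ln\frac1{\eta r}$ steps, of total weight at most $(1+\eta)r^z/2$.*

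*Proof.* The states for $z=1$ and $z=-1$ will be real unit vectors, with inner product $1-u_j$ after step $j$, where
$$u_1=\eta r,\qquad u_{j+1}=\min\{1,(1+r)u_j\}.$$
If their amplitudes on $|1\rangle$ are $\alpha$ and $\beta$ respectively, a step reduces the inner product by $2\alpha\beta$.

In the first step the two states coincide, and we take $\alpha=\beta=\sqrt{u_1/2}$. In step $j+1$ we take
$$\beta=\sqrt{(u_{j+1}-u_j)/(2r)},\qquad\alpha=r\beta.$$
To see that this is possible, put $g=1-u_j\in[0,1)$. Since $\alpha^2\le\beta^2\le u_j/2$,
$$\det\begin{pmatrix}1&g&\alpha\\ g&1&\beta\\ \alpha&\beta&1\end{pmatrix}=1-g^2-\alpha^2-\beta^2+2g\alpha\beta\ge u_j-2\beta^2\ge0.$$
The upper left $2\times2$ block is positive definite, so this is a Gram matrix. Hence some unit vector in $\mathbb R^3$ has inner products $\alpha$ and $\beta$ with the two states. Rotate that vector to $|1\rangle$.

Since $\ln(1+r)\ge r/2$, we reach $u_j=1$ within the stated number of steps. The states are then orthogonal, and a measurement identifies $z$. The weights telescope to $u_1/2+(1-u_1)r^z/2\le(1+\eta)r^z/2$. ∎

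**Proposition 4.** *Fix $\eta\in(0,1)$. Let $S\subseteq V$, $W>0$, and scores with $|h_v|\le H=O(L)$ be given. There is a polynomial-time algorithm of depth $O(e^HL)$ that makes at most*
$$(1+\eta)^3W+O(e^HL^2)$$
*queries and has the following property. For every $\sigma$ with $\frac12\sum_{v\in S}e^{-\sigma_vh_v}\le W$, it outputs $\sigma|_S$ with probability at least $1-2/n$.*

*Proof.* Give each $v\in S$ a register that runs Proposition 3 with $z_v=\sigma_v\operatorname{sgn}h_v$ and $r_v=e^{-|h_v|}$. Since $r_v^{z_v}=e^{-\sigma_vh_v}$, the total weight is at most $(1+\eta)W$. Let the integer $T=O(e^HL)$ bound the number of steps of each register.

The distribution of this weight over time depends on $\sigma$, so we spread it out with random delays. Put $T'=\lceil T/\eta\rceil$, and delay each register by an independent uniform number of rounds in $\{0,\dots,T'-1\}$. All registers finish within $R=T+T'\le(1+\eta)T'$ rounds.

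In a given round and basis state, call a register *active* if it is taking a step and is in state $|1\rangle$. The ideal round multiplies the basis state by $\prod_{v\text{ active}}z_v$. For fixed delays, the ideal state is a product state throughout.

Let $Y_t$ be the number of active registers that a measurement would find in round $t$ of the ideal run. Over the delays and the measurement together, $Y_t$ is a sum of independent Bernoulli variables. Its mean is at most $\mu=(1+\eta)W/T'$. Set
$$m=\big\lceil(1+\eta)\big(\mu+2\eta^{-1}\ln(nR)\big)\big\rceil.$$
Using $\mathbb E(1+\eta)^{Y_t}\le e^{\eta\mu}$ and $\ln(1+\eta)\ge\eta/(1+\eta)$, we obtain $\Pr(Y_t>m)\le(nR)^{-2}$.

The actual round reversibly lists the first $m$ active nodes in $\min\{m,|S|\}$ query registers, with $c=1$ in used registers and $c=0$ in the rest. It queries these registers in parallel, applies the known signs, and uncomputes the list. This unitary agrees with the ideal one on basis states with at most $m$ active registers.

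By telescoping, the distance between the actual and ideal final states is at most
$$2\sum_{t\le R}\sqrt{\Pr(Y_t>m\mid\text{delays})}.$$
By Jensen's inequality, its expectation is at most $2/n$. The ideal run never errs, so this also bounds the failure probability. The number of queries is at most $Rm\le(1+\eta)^3W+O(e^HL^2)$. There are polynomially many gates, and inverse-polynomial precision suffices for each. ∎

*Proof of Theorem 1.* The function $\Lambda(t)+t\lambda x_c$ has positive derivative at $t=1/2$. Hence
$$1=I(-x_c)>D+\lambda x_c/2.\tag{4}$$
Choose $x>x_c$ with $\lambda x/2<1-D$. By Propositions 2 and 4, Algorithm 1 succeeds a.a.s. It makes at most
$$1+(1+\eta)^4Q+O(n^{\lambda x/2}L^2)=\big((1+\eta)^4+o(1)\big)Q$$
queries. Take $\eta$ small enough. ∎

## IV. Necessary Condition

The argument of [1] exhibits a minority node that was never sampled. A quantum query can touch every node, so we need a different measure of progress. We place the unknown labeling in superposition according to its posterior and construct an observable $\Gamma$ with three properties:

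- It starts near $2Q$.
- It falls by at most about $2$ per query.
- It must be near zero if the learner is to succeed.

Fix $G$. On the space with orthonormal basis $\{|\sigma\rangle:\sigma\in\{\pm1\}^V\}$, define
$$\psi_G=\sum_\sigma\sqrt{\Pr(\sigma\mid G)}\,|\sigma\rangle,\qquad Z_v|\sigma\rangle=\sigma_v|\sigma\rangle,$$
$$F_v|\sigma\rangle=\mathbf 1\{|d_\sigma(v)|\le K\}\,|\sigma^v\rangle,\qquad\Gamma=\sum_vF_v,$$
with $K=L^{2/3}$ as before. Since $d_{\sigma^v}(v)=-d_\sigma(v)$, each $F_v$ is self-adjoint and has norm at most one.

**Proposition 5.** $\mathbb E_G\|(\Gamma-2Q)\psi_G\|^2=o(Q^2)$.

*Proof.* The coordinate of $\Gamma\psi_G$ at $\sigma$ equals that of $\psi_G$ multiplied by
$$\Psi=\sum_{v:|d_\sigma(v)|\le K}\sqrt{\Pr(G,\sigma^v)/\Pr(G,\sigma)}.$$
The quantity to be bounded is thus $\mathbb E(\Psi-2Q)^2$. By (1), $\Psi=(1+o(1))\Phi$ uniformly over balanced $\sigma$. The remaining labelings have probability $n^{-\omega(1)}$ and satisfy $\Psi\le n^{O(1)}$. Now apply Proposition 1. ∎

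**Proposition 6.** *Let $\kappa$ be one plus the maximum degree of $G$. If $0<2\theta\kappa<1$, then for every $v$,*
$$\|e^{-\theta\Gamma}Z_ve^{\theta\Gamma}\|\le\exp\Big(\frac{2\theta}{1-2\theta\kappa}\Big).$$

*Proof.* Expand in nested commutators:
$$e^{-\theta\Gamma}Z_ve^{\theta\Gamma}=Z_v+\sum_{k\ge1}\frac{(-\theta)^k}{k!}\sum_{v_1,\dots,v_k}[F_{v_k},\cdots[F_{v_1},Z_v]\cdots].$$
The operator $F_u$ commutes with $Z_v$ unless $u=v$, and with $F_w$ unless $u\sim w$. So a term vanishes unless $v_1=v$ and each later $v_j$ is equal or adjacent to an earlier one. There are at most $(k-1)!\,\kappa^{k-1}$ such sequences, and each commutator has norm at most $2^k$. The norm is therefore at most
$$1+\sum_{k\ge1}(2\theta)^k\kappa^{k-1}=1+\frac{2\theta}{1-2\theta\kappa}.\qquad∎$$

*Proof of Theorem 2.* Purify the learner's randomness and defer its measurements. It then consists of $B\le(1-\epsilon)Q$ queries interleaved with unitaries, followed by a projective measurement $\{M_\tau\}$ whose outcome is the output.

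Let $\mathcal U$ be the circuit controlled by the labeling register. A query acts as $\sum_{v,c}Z_v^c\otimes|v,c\rangle\langle v,c|$, which is block diagonal. All other gates commute with $\Gamma$. Restrict attention to graphs with $\kappa=O(L)$, which occur a.a.s., and take $\theta=L^{-2}$. Proposition 6 gives
$$\|e^{-\theta\Gamma}\,\mathcal U\,e^{\theta\Gamma}\|\le e^{(2+o(1))\theta B}.$$

Let $P_{\rm hi}$ and $P_{\rm lo}$ be the spectral projectors for $\Gamma\ge(2-\epsilon/2)Q$ and $\Gamma\le\epsilon Q/2$. Then
$$\|P_{\rm lo}\mathcal UP_{\rm hi}\|\le\|P_{\rm lo}e^{\theta\Gamma}\|\;\|e^{-\theta\Gamma}\mathcal Ue^{\theta\Gamma}\|\;\|e^{-\theta\Gamma}P_{\rm hi}\|\le e^{-(\epsilon-o(1))\theta Q}=o(1).\tag{5}$$

It remains to show that success requires $\Gamma$ to be small. Put $\nu(\tau)=|\{v:|d_\tau(v)|\le K\}|$, and call $\tau$ *regular* if $\nu(\tau)\le Q^{3/2}$. This property is unchanged by a global sign. By Proposition 1, $\mathbb E\nu(\sigma)=n^{1-D+o(1)}$, so the true labeling is a.a.s. regular.

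Let $\Pi_\tau$ project onto the span of $|\tau\rangle$ and $|-\tau\rangle$, and let
$$\Pi=\sum_{\tau\text{ regular}}\Pi_\tau\otimes M_\tau.$$
Given $G$, the probability that $\sigma$ is regular and the learner succeeds is $\|\Pi\,\mathcal U(\psi_G\otimes|0\rangle)\|^2$.

Since $\|\Gamma|\tau\rangle\|^2=\nu(\tau)$, we have $\|\Gamma\Pi_\tau\|^2\le2Q^{3/2}$ for regular $\tau$. The $M_\tau$ are orthogonal projectors, so $\|\Gamma\Pi\|^2$ obeys the same bound. Consequently
$$\|\Pi(1-P_{\rm lo})\|\le\frac{\|\Gamma\Pi\|}{\epsilon Q/2}=O(Q^{-1/4}).\tag{6}$$

By the triangle inequality,
$$\|\Pi\,\mathcal U(\psi_G\otimes|0\rangle)\|\le\|(1-P_{\rm hi})\psi_G\|+\|P_{\rm lo}\mathcal UP_{\rm hi}\|+\|\Pi(1-P_{\rm lo})\|.$$
The first term is at most $\|(\Gamma-2Q)\psi_G\|/(\epsilon Q/2)$, which tends to zero in mean square by Proposition 5. The other two tend to zero by (5) and (6). Squaring and averaging over $G$ completes the proof. ∎

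## V. Limited Depth

*Proof of sufficiency in Theorem 3.* Run steps 1–3 of Algorithm 1. Take $x$ close enough to $x_c$ that Proposition 2 applies and, by (4), that $\lambda x/2<1-D$. If $\rho=0$, query all of $S$ classically, which takes at most $n^{s_c+\gamma}$ queries a.a.s.

If $\rho>0$, fix $\rho'\in(0,\rho)$ and clip the scores on $S$ to $[-\rho'L,\rho'L]$. This increases each $e^{-\sigma_vh_v}$ by at most $n^{-\rho'}$. Apply Proposition 4 with
$$H=\min\{\rho',\lambda x/2\}L,\qquad W=2Q+n^{s_c+\gamma-\rho'}.$$
The depth is $O(n^{\rho'}L)=o(n^\rho)$, and the number of queries is $O(W)$. Take $\gamma$ and $\rho-\rho'$ small enough. ∎

For the converse, we first show that a shallow learner can notice only a limited number of single-label changes. We then exhibit more changes than that which leave the model almost invariant.

**Proposition 7.** *Fix $G$ and a learner with depth $R$ and budget $B$. Let $P_\sigma$ be the law of its transcript under the labeling $\sigma$. For every $\sigma$, every nonempty $U\subseteq V$ and every $\zeta\in(0,1)$,*
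$$\frac1{|U|}\sum_{v\in U}\mathrm{TV}(P_\sigma,P_{\sigma^v})\le\zeta+\frac{4RB}{\zeta^2|U|}.$$

*Proof.* Fix the history before a session. Let $\Delta_v$ be the squared distance between the session's final states under $\sigma$ and $\sigma^v$. Let $w_{t,v}$ be the probability, under $\sigma$, that some query register of round $t$ holds $v$. Replacing the oracle one round at a time, as in [17], gives
$$\Delta_v\le\Big(2\sum_t\sqrt{w_{t,v}}\Big)^2\le4R\sum_tw_{t,v}.$$
The sum $\sum_{t,v}w_{t,v}$ is at most the number of queries in the session. So if $\Delta_v^{\rm tot}$ is the sum of $\Delta_v$ along a transcript, then $\sum_v\Delta_v^{\rm tot}\le4RB$.

The *affinity* of two laws $P,P'$ is $\sum_y\sqrt{P(y)P'(y)}$. The affinity of the session's two outcome laws is at least the modulus of the inner product of the two states, and hence at least $1-\Delta_v/2$.

Define a process $P'$ that uses $\sigma^v$ as long as the running sum of $\Delta_v$, including the current session, is at most $\zeta^2$. Afterwards it uses $\sigma$. From a history with remaining allowance $c$, the continuations of $P_\sigma$ and $P'$ have affinity at least $1-c/2$. This follows by backward induction. If $\Delta_v>c$, the continuations coincide, and otherwise
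$$(1-\Delta_v/2)\big(1-(c-\Delta_v)/2\big)\ge1-c/2.$$
Thus $\mathrm{TV}(P_\sigma,P')\le\sqrt{1-(1-\zeta^2/2)^2}\le\zeta$.

The laws $P'$ and $P_{\sigma^v}$ agree on transcripts with $\Delta_v^{\rm tot}\le\zeta^2$. Therefore
$$\mathrm{TV}(P_\sigma,P_{\sigma^v})\le\zeta+P_\sigma(\Delta_v^{\rm tot}>\zeta^2).$$
Apply Markov's inequality and average over $v\in U$. ∎

*Proof of necessity in Theorem 3.* By Theorem 2, we may assume $s+\rho<s_c$. Choose $0<x<\min\{x_c,a-b\}$ with $1-I(x)>s+\rho$. Put $\ell=\lfloor xL\rfloor$ and
$$U_\pm(\sigma)=\{v:d_\sigma(v)=\pm\ell\},\qquad m_\pm=N\pi(\pm\ell)=n^{1-I(\pm x)+o(1)}.$$
Both $m_+$ and $m_-$ grow polynomially, $m_+=e^{\lambda\ell}m_-$, and $RB=o(m_+)$. By Proposition 1, a.a.s. $|U_\pm(\sigma)|=(1+o(1))m_\pm$. Call a pair $(G,\sigma)$ *typical* if these two estimates hold, $\sigma$ is balanced, and the maximum degree is $O(L)$.

Form $\sigma'$ by reversing the label of a uniformly random node of $U_+(\sigma)$, with no change if that set is empty. A labeling $\omega$ can be reached from $\omega^v$ for each $v\in U_-(\omega)$. If $(G,\omega)$ is typical, one reversal changes $|U_+|$ by $O(L)$. So (1) gives
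$$\Pr(G,\sigma'=\omega)\ge\sum_{v\in U_-(\omega)}\frac{\Pr(G,\sigma=\omega^v)}{|U_+(\omega^v)|}=(1+o(1))\,\frac{m_-e^{\lambda\ell}}{m_+}\,\Pr(G,\sigma=\omega).$$
The fraction equals one, and typical pairs have total probability $1-o(1)$. Hence the laws of $(G,\sigma')$ and $(G,\sigma)$ are at total variation distance $o(1)$.

Fix $j$ and iterate this operation to obtain $\omega_0=\sigma,\omega_1,\dots,\omega_j$. Each $(G,\omega_i)$ has law within $o(1)$ of the SBM. Proposition 7, with $\zeta\to0$ slowly, gives $\mathbb E\,\mathrm{TV}(P_{\omega_i},P_{\omega_{i+1}})=o(1)$.

Since $m_+\to\infty$, the reversed nodes are a.a.s. distinct. The $j+1$ labelings are then distinct even up to sign. Writing $\tau$ for the output,
$$(j+1)\Pr(\text{success})=\mathbb E\sum_{i=0}^jP_{\omega_i}(\tau=\pm\omega_i)+o(1)=\mathbb E\sum_{i=0}^jP_{\omega_0}(\tau=\pm\omega_i)+o(1)\le1+o(1).$$
As $j$ is arbitrary, the success probability tends to zero. ∎

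## VI. Conclusion

The necessary budget $n^{1-D}$ of [1] holds, up to a factor $1-o(1)$, even against quantum learners, and for them it cannot be raised by any constant factor. Reaching its exponent takes depth $n^{s_c-(1-D)+o(1)}$. At smaller depth the number of queries grows in inverse proportion, up to $n^{s_c+o(1)}$ for classical learners. It remains open to find the width of the transition around $n^{1-D}$, and the corresponding threshold for asymmetric models with several communities.
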